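# The rate of higher-order information is uncomputable in Gaussian systems with multichannel parts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\mathcal W$- and $\mathcal M$-information of Liardi *et al.* split the mutual information between a system's past and future into pairwise and higher-order contributions. Here we ask whether they can be calculated when each part of the system comprises many channels. We study their rates, meaning their limiting values per copy over many independent copies of the system. We prove that there is an absolute constant $c>0$ such that no algorithm approximates the $\mathcal W$-rate to relative error $c$, and that no algorithm approximates the $\mathcal M$-rate to any fixed additive error. This holds for stable first-order Gaussian autoregressive models with rational parameters and vector-valued parts, and for systems on finite alphabets. For the same Gaussian models, approximating $\mathcal W$ or $\mathcal M$ of a single copy to within one nat is NP-hard. In all these statements, the number and size of the parts are unrestricted. The proofs show that nearly minimising distributions of suitable systems encode strategies for entangled two-player games.

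## I. Introduction

Can the higher-order information of a large system be calculated at all? Information decomposition seeks to separate the dependencies visible in pairs of components from those that are collective [1, 2]. With a single target, the former can be measured by the union information [3, 4]. This quantity is given by a convex programme and adds over independent systems, so many copies of a system are no harder to analyse than one.

Liardi *et al.* [5] extended the construction to several targets, and hence to the past and future of a dynamical system. Their $\mathcal W$-information is the least mutual information compatible with all source–target marginals, and their $\mathcal M$-information is the remainder. They gave an efficient estimator that searches over Gaussian distributions of scalar variables. They left open the treatment of other distributions, and the validity of an existence condition on which the interpretation of the measures rests.

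Their definition also covers parts with many channels, such as brain regions recorded by many electrodes. We show that in this setting, passing from one target to several turns a convex problem into one whose large-system limit encodes the halting problem. Our contributions are as follows:

1. We identify the $\mathcal W$-rate as the largest pairwise measure that is bounded by the mutual information and adds over independent copies.
2. We prove that it is uncomputable, even to a small fixed relative error, for Gaussian autoregressive models with vector-valued parts and for finite alphabets.
3. We prove that $\mathcal W$ and $\mathcal M$ themselves are NP-hard to approximate to one nat for these Gaussian models.

## II. A rate of higher-order information

### A. Preliminaries: $\mathcal W$- and $\mathcal M$-information

A *system* is a joint law $P$ of sources $X=(X_1,\dots,X_n)$ and targets $Y=(Y_1,\dots,Y_n)$. Each part $X_u$ or $Y_v$ may be a vector. Logarithms are natural. Following Ref. [5], let $\Delta_P$ contain all laws $Q$ with $Q(X_u,Y_v)=P(X_u,Y_v)$ for every $u,v$, and set

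$$\mathcal W(P)=\inf_{Q\in\Delta_P}I_Q(X;Y),\qquad \mathcal M(P)=I_P(X;Y)-\mathcal W(P).$$

The competitors $Q$ need not be Gaussian, even when $P$ is.

Ref. [5] makes two assumptions about a measure $L$ of lower-order information: it depends only on the source–target marginals, and $0\le L\le I$. Its existence condition asks that $L=I$ at some member of each $\Delta_P$. Together these force $L=\mathcal W$.

### B. Defining the rate in replicated systems

Let $P^{\otimes m}$ consist of $m$ independent copies of $(X,Y)$, with the $m$ copies of each part grouped into one part. The copies may represent repeated trials or parallel channels.

**Definition 1.** The $\mathcal W$-rate and $\mathcal M$-rate are

$$\mathcal W^\infty(P)=\lim_{m\to\infty}\frac{\mathcal W(P^{\otimes m})}{m},\qquad \mathcal M^\infty(P)=I_P(X;Y)-\mathcal W^\infty(P).$$

Products of feasible laws are feasible. By subadditivity, the limit therefore exists and equals the infimum over $m$.

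**Proposition 1.** *$\mathcal W^\infty$ is the largest measure that satisfies the two assumptions and $L(P^{\otimes m})=mL(P)$.*

The rate can differ from $\mathcal W$. Take $n\ge4$ independent fair bits, with $Y=X$. Feasible laws are families of pairwise independent bits, so $\mathcal W\ge\log(n+1)$ [6]. For $2^m\ge n$, the values of a random affine function on $\mathbb F_{2^m}$ give a feasible law for $m$ copies, and hence $\mathcal W^\infty=2\log2$. Any additive measure obeying the two assumptions must therefore violate the existence condition.

## III. Results

### A. Limits on estimation

A *Gaussian model* is a stationary process $Z_{t+1}=AZ_t+\varepsilon_t$, together with a partition of its coordinates into parts. Here $A$ is rational with spectral radius below one, and the noise is Gaussian with a rational positive-definite covariance. The sources are the parts of $Z_t$ and the targets are those of $Z_{t+1}$. A *finite model* is a system on finite alphabets with rational probabilities.

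**Theorem 1.** *There is an absolute constant $c>0$ such that no algorithm, given a Gaussian model with any number of parts of any size, returns $\mathcal W^\infty$ to relative error $c$. No algorithm returns $\mathcal W^\infty$ or $\mathcal M^\infty$ to any fixed additive error. The same statements hold for finite models.*

The difficulty is already present in one copy.

**Theorem 2.** *For Gaussian models with any number of parts of any size, approximating $\mathcal W$ or $\mathcal M$ to within one nat is NP-hard.*

**Corollary 1.** *No algorithm, given a finite model $P$, returns an $m$ for which $\mathcal W(P^{\otimes m})/m\le\mathcal W^\infty(P)+1$.*

All proofs are in the Appendices. We now describe the systems behind them.

### B. Autoregressive systems built from graphs

Let $\Gamma$ be a finite simple graph without isolated vertices, with weights $w_v\in\{0,1/M,\dots,1\}$. Write $\tau$ for the trace divided by the dimension. The next definition is a weighted form of the projective representations of Ref. [7].

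**Definition 2.** $\Gamma$ is *representable in dimension $k$* if there are orthogonal projections $\Pi_v$ on $\mathbb R^k$ with $\tau(\Pi_v)\ge w_v$, and with $\Pi_u\Pi_v=0$ on every edge. It is *$\epsilon$-representable* if, in some finite dimension, there are jointly distributed random orthogonal projections with $\tau(\Pi_v)=w_v$, and with $\mathbb E\,\tau(\Pi_u\Pi_v)\le\epsilon$ on every edge.

Enlarge $\Gamma$ by two vertices $a,b$, adjacent only to each other, with $w_a=1$ and $w_b=0$. The $n$ resulting vertices index the parts. A *cover* is a list of non-empty independent sets, with repetitions allowed, such that:

- every vertex lies in exactly $J$ entries;
- every two distinct non-adjacent vertices lie together in at least $J_0\ge1$ entries.

Fix a cover and a small $\delta>0$. For a sufficiently large absolute constant $C$, let $N$ be any multiple of $MJ_0$ with $N\ge M(nJ/\delta)^C$, and put

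$$\lambda=\lceil C\log(1/\delta)\rceil,\qquad q=2^{2\lambda N/J_0},\qquad r=1-q^{-2},\qquad\rho=\tfrac12 .$$

The Gaussian model $P$ consists of independent modules of two kinds.

**Fast modules.** Part $v$ owns $Nw_v$ scalar autoregressive processes, each with coefficient $\rho$ and unit variance.

**Slow modules.** An entry of the cover with $j$ vertices contributes one coordinate to each of them. Its coefficient matrix and stationary covariance are

$$A=\frac{r}{1-r+rj}\,\mathbf 1\mathbf 1^\top,\qquad \Sigma=(1-r)\mathbb I+r\,\mathbf 1\mathbf 1^\top .$$

These matrices commute and $\|A\|_{\rm op}<1$, so the noise covariance $\Sigma-A\Sigma A^\top$ is positive definite. Since $A\Sigma=r\mathbf 1\mathbf 1^\top$, every past coordinate of the module has correlation $r$ with every future coordinate.

In the companion finite model $\bar P$, each slow module becomes one uniform symbol from $\{1,\dots,q\}$. This *key* is held by all members of the module at both times. Each fast past–future pair becomes a pair with the finite law $\pi$ of Lemma 2.

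### C. How the minimisation encodes the graph

Let $I_0=-\frac12\log(1-\rho^2)$, and define

$$B=2J\log q+NI_0=N\left(4\lambda\,\frac{J}{J_0}\log2+I_0\right).\tag{1}$$

**Proposition 2.** *There is an absolute constant $C_0$ such that, for $\delta<1/C_0$, the following hold for both $P'=P$ and $P'=\bar P$.*

*(a) If $\Gamma$ is representable in dimension $k$ and $k$ divides $Nm$, then $\mathcal W(P'^{\otimes m})\le m(B+\delta N/2)$.*

*(b) If $\Gamma$ is not $C_0\delta^{1/64}$-representable, then $\mathcal W(P'^{\otimes m})\ge m(B+3\delta N/4)$ for every $m$.*

Informally, the parts $a$ and $b$ already require information close to $B$. A law near this value must therefore produce every other part from the same two resources: shared randomness for the slow modules, and the fast variables of $a$. We show that the fast variables of $v$ must then be nearly a linear projection of those of $a$.

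Non-adjacent parts share slow modules, which leaves spare randomness to hide any overlap between their projections. Adjacent parts use up all the shared randomness, so their projections must be nearly orthogonal. Through the theorem $\mathrm{MIP}^*=\mathrm{RE}$ [8, 9], deciding whether such projections exist is as hard as the halting problem.

## IV. Related work

Recent work on single-target decompositions includes a closed form for the Gaussian BROJA decomposition [10] and Gaussian optimality for Blackwell union information [11]. It is also known that pairwise constraints can be met with very little entropy [6, 12]. Our slow modules exploit this fact.

NP-hardness is known for entropy minimisation over couplings [13] and for Wyner's common information [14]. Li proved that network coding and conditional information inequalities are undecidable [15]. Closest in spirit to Theorem 1 are the recent uncomputability results for Gaussian network capacity [16], which also draws on $\mathrm{MIP}^*=\mathrm{RE}$, and for quantum capacity [17]. Those results concern codes for a given channel. In our problem no channel or Markov structure is given, and all structure must be derived from marginals and one bound on mutual information.

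Several of our tools are borrowed. Conditioning on weak Gaussian observations comes from stochastic localisation [18, 19]. Lemma 6 adapts an argument of Polyanskiy and Wu [20], and Lemma 2 is a variant of the dyadic decomposition of Li and El Gamal [21]. Degree reduction by expanders goes back to Ref. [22].

## V. Conclusion

When parts may contain many channels, $\mathcal W$- and $\mathcal M$-information have no accurate polynomial-time algorithm unless $\mathrm P=\mathrm{NP}$, and their rates have no algorithm at all. The hard systems are linear, and are assembled from independent modules of two elementary kinds.

These are worst-case results. The systems have many large parts and very slow modes, and we have not evaluated the small constant $c$. The theorems do not settle Gaussian systems with scalar parts, which are the setting of the algorithm in Ref. [5], or systems with two sources and two targets. They do show that guarantees for estimators must restrict the systems considered or accept a coarser approximation.

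## Appendix A: Constructing distributions with low mutual information

Throughout Appendices A and B, $D=Nm$ and implied constants are absolute. We write $\gamma_\rho$ for the standard bivariate normal density with correlation $\rho$, and $h_2$ for the binary entropy. Put $\eta=(\delta/n)^3$. For small $\delta$, any term $O(n\sqrt\eta)$ is then at most $\delta/16$.

### 1. From finite to Gaussian variables

**Lemma 1.** *Let $(K,K')\sim\gamma_r$, and let $\kappa$ indicate which of $q$ equiprobable intervals contains $K$. Then $I(K;K'|\kappa)\le H(\kappa|K')=O(1)$.*

*Proof.* Let $\kappa'$ be the corresponding index for $K'$, and let $\Phi$ be the normal distribution function. Then

$$\mathbb E|\kappa-\kappa'|\le1+q\,\mathbb E|\Phi(K)-\Phi(K')|\le2,$$

so $H(\kappa|K')\le H(\kappa-\kappa')=O(1)$. Also $I(K;K'|\kappa)=I(K;K')-\log q+H(\kappa|K')$, and $I(K;K')=-\frac12\log(1-r^2)\le\log q$. ∎

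**Lemma 2.** *Let $\rho_1=\rho+\delta/8$. There are a random encoding of $\mathbb R$ into countably many labels, and a random decoding, with the following properties. Encoding the two coordinates of $\gamma_{\rho_1}$ separately gives a law $\pi_\infty$, and decoding $\pi_\infty$ separately gives exactly $\gamma_\rho$. Moreover, one can compute a rational law $\pi$ on $\Lambda\le\eta^{-O(1)}$ label pairs with*

$$(1-\eta)\pi\le\pi_\infty,\qquad H(\pi)=O(\log(1/\delta)).$$

*Proof.* Put $\theta^2=\rho/\rho_1$ and $\sigma^2=1-\theta^2$. Applying the channel $x\mapsto\mathcal N(\theta x,\sigma^2)$ to both coordinates turns $\gamma_{\rho_1}$ into $\gamma_\rho$. We factor this channel.

For $\ell\ge0$, let $\mathcal C_\ell(x)$ be the cell of the grid $\sigma2^{-\ell}\mathbb Z$ containing $\theta x$. Let $g_\ell(y|x)$ be the infimum, over $z\in\mathcal C_\ell(x)$, of the $\mathcal N(z,\sigma^2)$ density at $y$. Set $g_{-1}=0$. The functions $g_\ell$ increase to the channel density. The mass of $g_\ell$ is $2\Phi(-2^{-\ell-1})$, whatever the value of $x$. Thus $g_\ell-g_{\ell-1}$ has a fixed mass $p_\ell\le2^{-\ell}$, and it depends on $x$ only through $\mathcal C_\ell(x)$.

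Encode $x$ as $(\ell,\mathcal C_\ell(x))$ with probability $p_\ell$. Decode by sampling from $(g_\ell-g_{\ell-1})/p_\ell$.

The level has a geometric tail, the input is Gaussian, and $\sigma^2$ is of order $\delta$. Hence $H(\pi_\infty)=O(\log(1/\delta))$, and all but $\eta/2$ of the mass lies on $\eta^{-O(1)}$ pairs. Round these probabilities down to rationals, losing at most a further $\eta/2$, and normalise. Concavity of entropy gives $(1-\eta)H(\pi)\le H(\pi_\infty)$. ∎

We take $C$ large enough that $\lambda\log2\ge2H(\pi)+3$.

**Lemma 3.** $\mathcal W(P^{\otimes m})\le\mathcal W(\bar P^{\otimes m})+\delta D/4$.

*Proof.* Start from any feasible law for $\bar P^{\otimes m}$. Its pair marginals force all occurrences of a key to agree almost surely.

For each slow module and each copy, draw $(K,K')\sim\gamma_r$ conditionally on $K$ lying in the interval named by the key. Give $K$ to every member on the source side, and $K'$ to every member on the target side. Since both sides know the keys, Lemma 1 shows that this adds $O(nJm)\le\delta D/8$ to the mutual information.

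Next write $\gamma_\rho=(1-\eta)g+\eta g'$, where $g$ is the decoding of $\pi$. By Lemma 2, $g'$ is a probability density. For each fast pair, toss an independent coin of bias $\eta$, visible to both sides. On success, use a fresh pair from $g'$. Otherwise decode the two labels separately. Since $\eta g'\le\gamma_\rho$, each pair adds at most

$$h_2(\eta)+\eta\,\mathrm{KL}(g'\|\gamma_0)\le h_2(\eta)+\eta\log\frac1\eta+\sqrt\eta\left(\int\gamma_\rho\log^2\frac{\gamma_\rho}{\gamma_0}\right)^{1/2}=O(\sqrt\eta).$$

There are at most $nD$ fast pairs, so their total cost is at most $\delta D/8$.

Each new part is a function of the corresponding old part and of randomness independent of the old system. The new pair marginals therefore depend only on the old ones, and they are those of $P^{\otimes m}$. ∎

### 2. From a representation to a feasible law

**Lemma 4.** *Under the hypothesis of Proposition 2(a), $\mathcal W(\bar P^{\otimes m})\le mB+\delta D/4$.*

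*Proof.* Tensor the representation with an identity and pass to subspaces. This gives $d_v\times D$ matrices $L_v$ with orthonormal rows, where $d_v=w_vD$, such that $L_uL_v^\top=0$ on edges. Put $L_a=\mathbb I$.

*Shared randomness.* Let $\Omega$ be a uniform polynomial of degree below $4J$ over the field with $2^{\lambda D/J_0}$ elements. Then $H(\Omega)=2Jm\log q$, and its values at any $4J$ distinct points are independent and uniform. Assign two points to each entry of the cover; their values form its $m$ keys. Assign $J_0$ further points to each vertex; their values form a *pad* of $\lambda D$ bits. By the choice of $N$, the field is large enough for all these points to be distinct.

*Fast variables.* Independently, let $(G,G')\sim\gamma_{\rho_1}^{\otimes D}$. For each $v$ with $d=d_v>0$, perform three steps, using fresh randomness for each vertex.

1. Encode $(L_vG,L_vG')$ coordinatewise. This gives a sequence with law $\pi_\infty^{\otimes d}$.
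2. Draw an independent type, distributed as the empirical distribution of a sample from $\pi^{\otimes d}$. Let $\mathcal T$ be the set of sequences of that type. Alter as few positions as possible to bring the sequence into $\mathcal T$, choosing uniformly among the nearest sequences. By symmetry, the result is uniform on $\mathcal T$ given $\mathcal T$, so it has law $\pi^{\otimes d}$.
3. Permute the positions using the pad, as follows. A uniform permutation sends every element of $\mathcal T$ to a uniform element. By Carathéodory's theorem, some distribution on at most $|\mathcal T|^2$ permutations does the same. Round its weights down to multiples of $2^{-\lambda D}$, and assign pad values to permutations accordingly. At most $|\mathcal T|^2$ pad values remain unassigned. If one of these occurs, draw the permutation from the normalised residual weights.

Give the first labels of the final sequence to $X_v$, and the second labels to $Y_v$.

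*Feasibility.* Given $\Omega$, each final sequence has law $\pi^{\otimes d_v}$, because Step 3 preserves the uniform law on $\mathcal T$. This verifies the pairs $(X_v,Y_v)$.

If $u,v$ are adjacent, then $(L_uG,L_uG')$ and $(L_vG,L_vG')$ are independent. Their final sequences are therefore independent given $\Omega$. Their keys use $4J$ points, and so are independent and uniform.

If $u\ne v$ are not adjacent, their keys use at most $2(2J-J_0)$ points and their pads use $2J_0$. All these values are independent and uniform. Given the keys and the outcomes of Steps 1 and 2, the two final sequences are thus independent and uniform on their type classes. The two types were drawn independently of each other and of the keys. So this pair marginal is also correct.

*Cost.* Let $F_v$ record the type, the alterations of Step 2, whether the pad was unassigned, and in that case the final sequence. Note that $d\ge N/M\ge(nJ/\delta)^C$.

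The expected fraction of altered positions is at most $\eta+\sqrt{\Lambda/d}\le2\eta$. Also, $|\mathcal T|$ is at most the reciprocal of the $\pi^{\otimes d}$-probability of any of its members. By Chebyshev's inequality, $\log|\mathcal T|\le d(H(\pi)+1)$ except with probability $O(\log^2(2\Lambda)/d)$. Hence the pad is unassigned with probability $p\le O(\log^2(2\Lambda)/d)+e^{-d}$, and

$$H(F_v)\le\Lambda\log(d+1)+d\big(h_2(2\eta)+2\eta\log\Lambda\big)+\log2+pd\log\Lambda=O(\sqrt\eta\,d).$$

The sources are determined by $\Omega$, the records $F_v$, and labels generated locally from $G$. The same holds for the targets with $G'$. Therefore

$$I(X;Y)\le H(\Omega)+I(G;G')+2\sum_vH(F_v)\le2Jm\log q+D\left(I_0+\frac\delta8\right)+\frac{\delta D}8.\qquad∎$$

Lemmas 3 and 4 prove Proposition 2(a).

## Appendix B: Structure of nearly minimising distributions

Fix any $Q\in\Delta_{P^{\otimes m}}$ with

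$$I_Q(X;Y)\le mB+\delta D.\tag{2}$$

Write $S_v$ and $T_v$ for the fast coordinates of $X_v$ and $Y_v$. In this appendix $G=S_a$ and $G'=T_a$, so that $(G,G')\sim\gamma_\rho^{\otimes D}$. Unmarked matrix norms are Frobenius norms. We use three standard facts.

**Hypercontractivity** [23]. For every random variable $\Xi$,

$$I(\Xi;G)+I(\Xi;G')\le(1+\rho)\,I(\Xi;G,G').$$

**Transport** [24]. Any law $\mu$ can be coupled to a Gaussian law $\nu$ of covariance at most $\sigma^2\mathbb I$ with mean squared distance at most $2\sigma^2\mathrm{KL}(\mu\|\nu)$. Apply this conditionally on $\Xi$. If $Z$ is Gaussian with covariance at most $2\mathbb I$, it then has a copy $Z^\circ$, independent of $\Xi$, with

$$\mathbb E|Z-Z^\circ|^2\le4I(Z;\Xi).\tag{3}$$

**Gaussian channels** [25, 26]. Let $Z_1,Z_2$ be random vectors with finite moments, and let $U$ be finite-valued. Observe $U$, $V_1=\sqrt xZ_1+\xi_1$ and $V_2=\sqrt yZ_2+\xi_2$, where the $\xi_i$ are independent standard Gaussian noises. Let $C_{ij}$ be the conditional covariance of $Z_i$ and $Z_j$. Then $\partial_xI(Z_1;V_1|U,V_2)=\frac12\mathbb E\operatorname{tr}C_{11}$, and

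$$\partial_x\mathbb E\operatorname{tr}C_{11}=-\mathbb E\|C_{11}\|^2,\quad\partial_y\mathbb E\operatorname{tr}C_{11}=-\mathbb E\|C_{12}\|^2,\quad\partial_y\mathbb E\operatorname{tr}C_{22}=-\mathbb E\|C_{22}\|^2.\tag{4}$$

### 1. Approximate Markov structure

Let $\kappa_v$ list the interval indices, as in Lemma 1, of the slow coordinates of $X_v$. Put $U=(\kappa_v)_v$, which is a function of $X$.

**Lemma 5.** *Each of $I(X;G'|G)$, $I(G;Y,U|G')$ and $I(X;Y|G,U)$ is at most $3\delta D$. Moreover $I(U;G,G')\le12\delta D$, and $I(U;S_u,T_v)\le15\delta D$ whenever $u,v$ are adjacent.*

*Proof.* Put $H_0=Jm\log q$. The marginal of $(X_v,Y_v)$ gives $H(\kappa_v|S_v)=H(\kappa_v|T_v)=H_0$. With Lemma 1, it also gives

$$H(U|Y)\le\sum_vH(\kappa_v|Y_v)=O(nJm)\le\delta D.$$

Adjacent parts share no module, so $X_u$ and $Y_v$ are independent. Hence $I(\kappa_u,S_u;\kappa_v,T_v)\le H(\kappa_v|Y_v)\le\delta D$. By the chain rule,

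$$H(U|S_u,T_v)\ge H(\kappa_u,\kappa_v|S_u,T_v)\ge2H_0-\delta D.\tag{5}$$

Applying this to $(a,b)$ and to $(b,a)$ shows that $H(U|G)$ and $H(U|G')$ are both at least $2H_0-\delta D$.

By Eq. (2), $I(X;Y,U)\le2H_0+DI_0+2\delta D$. We expand the left side in two ways:

$$\begin{aligned}I(X;Y,U)&=DI_0+I(X;G'|G)+H(U|G')+I(X;Y|G',U)\\&=DI_0+I(G;Y,U|G')+H(U|G)+I(X;Y|G,U).\end{aligned}$$

This proves the first three bounds, and also $H(U|G)\le2H_0+2\delta D$. Hypercontractivity gives

$$(1-\rho)\,I(U;G,G')\le I(U;G'|G)+I(U;G|G')\le6\delta D.$$

Thus $H(U)\le2H_0+14\delta D$, and Eq. (5) gives the last claim. ∎

**Lemma 6.** *Suppose $I(G;\Xi|G')\le\beta D$ with $\beta\le1$. Let $\tilde G=\rho G'+\sigma\xi$, where $\sigma^2=1-\rho^2$ and $\xi$ is fresh standard Gaussian noise. Then $I(G;\Xi)\le I(\tilde G;\Xi)+3\sqrt\beta D$.*

*Proof.* Write the conditional density of $\tilde G$ given $\Xi$ as $\nu=(2\pi\sigma^2)^{-D/2}e^{-F^2}$, where

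$$F(g)^2=-\log\mathbb E[e^{-\zeta}\,|\,\Xi],\qquad\zeta=|g-\rho G'|^2/2\sigma^2.$$

Let $\mathbb E_*$ denote the conditional expectation tilted by $e^{-\zeta}$. The relative entropy of this tilt is $F^2-\mathbb E_*\zeta$, so $\mathbb E_*\zeta\le F^2$. Consequently

$$|\nabla F^2|=\sigma^{-2}\,|\mathbb E_*(g-\rho G')|\le\sqrt2F/\sigma,$$

and $F$ is Lipschitz with constant $1/(\sqrt2\sigma)$.

Apply the transport inequality conditionally on $(G',\Xi)$. It couples $G$ and $\tilde G$ with $\mathbb E|G-\tilde G|^2\le2\sigma^2\beta D$. Hence $\mathbb E(F(G)-F(\tilde G))^2\le\beta D$. Writing $h$ for differential entropy, we also have

$$\mathbb EF(\tilde G)^2=h(\tilde G|\Xi)-\tfrac D2\log(2\pi\sigma^2)\le\tfrac D2\log(e/\sigma^2)\le D.$$

So $\mathbb EF(G)^2\ge\mathbb EF(\tilde G)^2-2\sqrt\beta D$. By data processing, $\mathbb E\,\mathrm{KL}(Q_{G|\Xi}\|\nu)\le\beta D$. Therefore

$$h(G|\Xi)\ge-\mathbb E\log\nu(G)-\beta D\ge h(\tilde G|\Xi)-3\sqrt\beta D.$$

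Since $G$ and $\tilde G$ have the same law, the claim follows. ∎

### 2. Linearity of the fast variables

Put $s=\delta^{1/16}$ and $t=s^4$, so that $\sqrt\delta=t^2$.

**Lemma 7.** *Let $v\in\Gamma$ have $d=w_vD>0$. There is an observation $\Theta_v$, generated from $Y$ with fresh noise, with $I(\Theta_v;X,Y)\le2sD$. There is also a $d\times D$ matrix $L_v$ with orthonormal rows, determined by $(U,\Theta_v)$, such that*

$$\mathbb E|T_v-L_vG'|^2=O(sD).$$

*Proof.* Drop the index $v$. Use the Gaussian channel notation with $Z_1=G'$ and $Z_2=T$. For $y\in[0,t]$ and $z\in[0,1]$, define

$$f_y(z)=I\big(\sqrt z\,G'+\sqrt{1-z}\,\xi_1\,;\,U,V_2\big).$$

With $z=x/(1+x)$, the channel identities give

$$\phi(x,y):=2f_y'(z)=(1+x)D-(1+x)^2\,\mathbb E\operatorname{tr}C_{11},$$

$$\partial_x\phi=\mathbb E\|\mathbb I-(1+x)C_{11}\|^2,\qquad\partial_y\phi=(1+x)^2\,\mathbb E\|C_{12}\|^2.\tag{6}$$

Thus $f_y$ is convex on $[0,1)$. It is convex on $[0,1]$ because $f_y(z)\le f_y(1)$ by data processing.

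*Step 1: $f_y$ is nearly linear.* Clearly $f_y(0)=0$, and

$$f_y(1)\le I(G';U)+I(T;V_2)\le yd/2+12\delta D.$$

For a lower bound, the chain rule and Lemma 5 give

$$I(G;U,V_2)\ge I(X;V_2|U)-I(X;V_2|G,U)\ge I(T;V_2|U)-I(T;V_2|X)-3\delta D.$$

Since $v$ lies on an edge, $I(U;T)\le15\delta D$. As $T$ is standard Gaussian, it follows that $I(T;V_2|U)\ge\frac d2\log(1+y)-15\delta D$. Also

$$I(T;V_2|X)\le\tfrac y2\,\mathbb E|T-\rho S|^2=\tfrac y2(1-\rho^2)d.$$

Lemma 6 applies to $\Xi=(U,V_2)$ with $\beta=3\delta$, and yields $f_y(\rho^2)\ge\rho^2yd/2-O(t^2D)$.

The convex function $f_y(z)-zyd/2$ therefore vanishes at $0$, is at most $O(t^2D)$ at $1$, and is at least $-O(t^2D)$ at $1/4$. Its absolute value is then $O(t^2D)$ on $[0,1]$, and its derivative is $O(t^2D/s)$ on $[s/2,1/2]$. Hence

$$\phi(x,y)=yd+O(t^2D/s)\qquad\text{on }[s,2s]\times[0,t].$$

*Step 2: linear regression succeeds.* Choose $(x,y)$ uniformly in this rectangle, and put $\Theta=(x,y,V_1,V_2)$. Then $I(\Theta;X,Y)\le sD+td/2\le2sD$. From now on, expectations include the choice of $(x,y)$. Integrating Eq. (6) and the last identity of Eq. (4) gives

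$$\mathbb E\|\mathbb I-(1+x)C_{11}\|^2=O(s^6D),\quad\mathbb E(1+x)^2\|C_{12}\|^2=d+O(s^3D),\quad\mathbb E\|C_{22}\|^2\le D/s^4.$$

Both $I(G';U,\Theta)$ and $I(T;U,\Theta)$ are $O(sD)$. In particular, $C_{11}$ and $C_{22}$ are almost surely invertible. Let $R=C_{11}^{-1/2}C_{12}$. Since $R^\top R\preceq C_{22}$,

$$(1+x)\|C_{12}\|^2=\operatorname{tr}\big((1+x)C_{11}RR^\top\big)\le\|R\|^2+\|\mathbb I-(1+x)C_{11}\|\,\|C_{22}\|.$$

Cauchy–Schwarz now gives $\mathbb E\|R\|^2\ge d-O(sD)$. Given $(U,\Theta)$, the best affine prediction of $T$ from $G'$ has squared error $\operatorname{tr}C_{22}-\|R\|^2$. As $\mathbb E\operatorname{tr}C_{22}\le d$, its expectation is $O(sD)$.

*Step 3: normalisation.* Conditionally on $(U,\Theta)$, centre and whiten $G'$ and $T$ to obtain $\hat G'$ and $\hat T$. For a vector with mean $\mu$ and covariance $\Sigma$, this changes it in mean square by

$$|\mu|^2+\operatorname{tr}(\Sigma^{1/2}-\mathbb I)^2\le|\mu|^2+\operatorname{tr}(\Sigma-\mathbb I-\log\Sigma).$$

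The right side is at most twice its relative entropy from the standard Gaussian. So $\mathbb E|G'-\hat G'|^2$ and $\mathbb E|T-\hat T|^2$ are $O(sD)$.

The matrix $L^0=\mathbb E[\hat T\hat G'^\top|U,\Theta]$ is a contraction, and $L^0\hat G'$ is the best affine prediction of $\hat T$. Step 2 gives $d-\mathbb E\|L^0\|^2=O(sD)$. Obtain $L$ by replacing all $d$ singular values of $L^0$ by one. Then

$$\mathbb E|\hat T-L\hat G'|^2=2d-2\,\mathbb E\operatorname{tr}(L^0L^\top)\le2\big(d-\mathbb E\|L^0\|^2\big)=O(sD).$$

Undoing the whitening completes the proof. ∎

### 3. Orthogonality on edges

*Proof of Proposition 2(b).* Assume Eq. (2), and generate the $\Theta_v$ with independent noises. Put $\Pi_v=L_v^\top L_v$, with $\Pi_v=0$ if $w_v=0$. These are random projections with $\tau(\Pi_v)=w_v$.

First we transfer Lemma 7 to the sources. The Gaussian vector $G'-\rho G$ is independent of $G$, so

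$$I(G'-\rho G;X,\Theta_v)=I(G';X,\Theta_v|G)=O(sD).$$

By Eq. (3), $\mathbb E\langle S_v,L_v(G'-\rho G)\rangle=O(\sqrt sD)$. With Lemma 7, this gives

$$\rho w_vD=\mathbb E\langle S_v,T_v\rangle=\rho\,\mathbb E\langle S_v,L_vG\rangle+O(\sqrt sD).$$

Since $I(G;U,\Theta_v)=O(sD)$, Eq. (3) also gives $\mathbb E|L_vG|^2=w_vD+O(\sqrt sD)$. Expanding the square, we obtain

$$\mathbb E|S_v-L_vG|^2=O(\sqrt sD).\tag{7}$$

Now let $u,v$ be adjacent with positive weights, and put $\Xi=(U,\Theta_u,\Theta_v)$. By Lemmas 5 and 7, both $I(S_u,T_v;\Xi)$ and $I(G,G';\Xi)$ are $O(sD)$. The vectors $S_u$ and $T_v$ are independent standard Gaussians, so Eq. (3) gives

$$\mathbb E\langle S_u,L_uL_v^\top T_v\rangle=O(\sqrt sD).$$

Evaluate the same expectation using Eq. (7) and Lemma 7, and then apply Eq. (3) to $(G,G')$. It equals

$$\mathbb E\langle G,\Pi_u\Pi_vG'\rangle+O(s^{1/4}D)=\rho\,\mathbb E\operatorname{tr}(\Pi_u\Pi_v)+O(s^{1/4}D).$$

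Thus $\mathbb E\,\tau(\Pi_u\Pi_v)=O(\delta^{1/64})$ on every edge.

If $\Gamma$ is not $C_0\delta^{1/64}$-representable, no feasible law can therefore satisfy Eq. (2). Hence $\mathcal W(P^{\otimes m})\ge mB+\delta D$, and Lemma 3 gives the bound for $\bar P$. ∎

## Appendix C: Proofs of the main results

*Proof of Proposition 1.* The rate satisfies the three requirements by its definition. If $L$ also satisfies them, then every $Q\in\Delta_{P^{\otimes m}}$ obeys $mL(P)=L(Q)\le I_Q(X;Y)$. Take the infimum over $Q$ and $m$. ∎

### 1. Results on entangled games

A *game* is a list of question pairs, sampled uniformly, with a set of losing answer pairs for each. A *measurement* is a family of orthogonal projections summing to $\mathbb I$. If each question $x$ has a measurement $(E_{x\alpha})_\alpha$, entangled players can answer $(\alpha,\beta)$ to $(x,y)$ with probability $\tau(E_{x\alpha}E_{y\beta})$. Write $\|Z\|_\tau^2=\tau(Z^*Z)$.

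**Fact 1** ([8, 9]; see also [27, Theorem 2.2 and Sec. 1]). There are a constant $K\ge2$ and an algorithm that maps each Turing machine to a game with $K$ answers, with the following property. If the machine halts, there are finite-dimensional measurements with $E_{x\alpha}E_{y\beta}=0$ for every losing combination on the list. Otherwise, every entangled strategy loses with probability at least $1/2$.

**Fact 2** ([28, Corollary 3] with [29, Theorems 4.4 and 5.13]). Given a graph and an integer $p$ in unary, it is NP-hard to distinguish the following cases:

- the graph is 3-colourable;
- for all finite-dimensional three-outcome measurements on its vertices, the average of $\sum_\alpha\tau(E_{x\alpha}E_{y\alpha})$ over the edges $xy$ is at least $1/p$.

Indeed, Ref. [28] proves it NP-hard to distinguish four-answer games with a perfect classical strategy from those whose entangled loss is at least inverse polynomial. Regard such a game as a synchronous game on the disjoint union of its question sets. Ref. [29] converts it into a graph of polynomial size, preserving perfect classical strategies and the inverse-polynomial gap.

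**Fact 3** ([29, Lemma 2.7]). For any projections $\Pi_1,\dots,\Pi_K$, there is a measurement $(E_\alpha)$ with

$$\max_\alpha\|E_\alpha-\Pi_\alpha\|_\tau\le C_K\Big(\big\|\mathbb I-\sum_\beta\Pi_\beta\big\|_\tau+\sum_{\beta\ne\beta'}\|\Pi_\beta\Pi_{\beta'}\|_\tau\Big).$$

In an $\epsilon$-representation, consider a clique of $K$ vertices whose weights sum to at least $1-K\epsilon$. It satisfies

$$\mathbb E\big\|\mathbb I-\sum_\alpha\Pi_\alpha\big\|_\tau^2=1-\sum_\alpha w_\alpha+\sum_{\alpha\ne\beta}\mathbb E\,\tau(\Pi_\alpha\Pi_\beta)\le K^2\epsilon.\tag{8}$$

Since $\|\Pi_\alpha\Pi_\beta\|_\tau^2=\tau(\Pi_\alpha\Pi_\beta)$, Fact 3 rounds the clique to a measurement with expected error $O(\sqrt\epsilon)$.

### 2. Uncomputability

*Proof of Theorem 1.* Take the game of Fact 1. Give each item of its list two *slots*, labelled by its two questions. On the slots with any given label, place an expander of bounded degree and constant spectral gap. The vertices of $\Gamma$ are the pairs (slot, answer). Join:

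- different answers in the same slot;
- different answers in two slots that are adjacent in an expander;
- losing answer pairs in the two slots of one item.

The degree of $\Gamma$ is at most an absolute constant $\Delta$. Fix a small absolute $\epsilon=1/M$. Consider the finitely many weightings in which the weights of each slot sum to at least $1-K\epsilon$.

Suppose the machine halts. Give the answer $\alpha$ in a slot labelled $x$ the weight $\lfloor M\tau(E_{x\alpha})\rfloor/M$. This is one of our weightings. Viewing the complex space as a real one, the projections $E_{x\alpha}$ make it representable.

Conversely, suppose that one of the weightings is $\epsilon$-representable. For slots $i,j$ adjacent in an expander,

$$\tau\big(\Pi_{i\alpha}(\mathbb I-\Pi_{j\alpha})\big)\le\sum_{\beta\ne\alpha}\tau(\Pi_{i\alpha}\Pi_{j\beta})+\big\|\mathbb I-\sum_\beta\Pi_{j\beta}\big\|_\tau.$$

Add the same inequality with $i$ and $j$ exchanged, and use Eq. (8). This gives $\mathbb E\|\Pi_{i\alpha}-\Pi_{j\alpha}\|_\tau^2=O(\sqrt\epsilon)$. By the spectral gap, the same bound holds on average over all pairs of slots with a given label.

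Choose one uniformly random slot for each question, and round it to a measurement. For a random item of the list, these measurements are within expected distance $O(\epsilon^{1/4})$ of the projections in the item's own slots. Losing answer pairs in those slots are edges of $\Gamma$. The expected loss is therefore $O(\epsilon^{1/4})$, which is below $1/2$ for small $\epsilon$. By Fact 1, the machine halts.

It remains to choose a cover of the enlarged graph. For each of the $2^n$ sets of vertices, list those of its members that have no neighbour in the set. Two non-adjacent vertices appear together in at least $2^{n-2\Delta-2}$ entries. Discard empty entries, and add singletons until every vertex lies in $J=2^n$ entries. Then $J/J_0\le4^{\Delta+1}$.

Fix an absolute $\delta<1/C_0$ with $C_0\delta^{1/64}\le\epsilon$, and build $P$, or $\bar P$, for each weighting. By Proposition 2:

- if the machine halts, one of these systems has $\mathcal W^\infty\le B+\delta N/2$;
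- otherwise, all of them have $\mathcal W^\infty\ge B+3\delta N/4$.

By Eq. (1), $B/N$ is bounded by an absolute constant. An approximation to a sufficiently small absolute relative error $c$ would therefore decide the halting problem. So would an approximation to any fixed additive error, because $N$ may be taken arbitrarily large. Since $I(X;Y)$ is computable for both kinds of model, the additive statement also holds for $\mathcal M^\infty$. ∎

*Proof of Corollary 1.* For a finite model, $\mathcal W(P^{\otimes m})$ is the minimum of mutual information over a rational polytope, and can be computed to any accuracy by a grid search. An algorithm for $m$ would thus give $\mathcal W^\infty$ to within two nats. ∎

### 3. Hardness for one copy

*Proof of Theorem 2.* Take an instance of Fact 2. The vertices of $\Gamma$ are the pairs (vertex, colour), each with weight $1/3$. Join different colours of one vertex, and equal colours of adjacent vertices.

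A proper colouring $\chi$ gives a representation in dimension three: assign to $(x,\alpha)$ the coordinate projection numbered $\chi(x)+\alpha$ modulo three. Conversely, by Eq. (8) and Fact 3, an $\epsilon$-representation gives measurements whose edge average is $O(\sqrt\epsilon)$. In the second case of Fact 2, $\Gamma$ is therefore not $\epsilon$-representable when $\epsilon$ is a small constant multiple of $p^{-2}$.

Use the cover consisting of all non-adjacent pairs, with singletons added so that $J=n$ and $J_0=1$. Take $\delta=(\epsilon/C_0)^{64}$, and take the least admissible $N$ with $\delta N\ge12$. Both $N$ and $\log q$ are polynomial in $n$ and $p$, so the Gaussian model $P$ can be written down in polynomial time.

Since three divides $N$, Proposition 2 applies with $m=1$. The values of $\mathcal W(P)$ in the two cases are separated by at least $\delta N/4\ge3$, so an approximation to one nat distinguishes them. Finally, $I(X;Y)$ is given by log-determinants of rational matrices and can be evaluated to within $1/4$ in polynomial time. The same conclusion follows for $\mathcal M$. ∎
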